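# Exact Block Identifiability under Pairwise Modalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multimodal models are often trained on datasets that each align only two modalities. Li et al. showed that such data identify the shared latent block of a modality if the Jacobians of its neighbors jointly have full column rank. In this work, we determine exactly when the block is identifiable. We first give a necessary and sufficient condition for nonparametric models whose neighbors may be noisy or discrete. We then turn it into a routing condition on the latent causal graph, decided by one maximum-flow computation. If the routing condition holds, the block is identifiable for generic mechanisms. If it fails, the block is identifiable for no mechanisms. The result covers additive-noise, location-scale and nonparametric mechanisms. It shows that one scalar neighbor can identify a block of any dimension, that pairs of losslessly observed modalities are generically as good as aligned tuples, and that connectivity of the modality graph is neither necessary nor sufficient.

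## 1 Introduction

A new modality usually enters a multimodal model through paired data, such as point clouds with captions or touch readings with images. The available pairs form a graph on the modalities. What this graph reveals about the latent factors determines which datasets are worth collecting.

Li et al. [1] proved that the shared block of a target modality is identifiable when the generators are invertible and the stacked Jacobian of the neighbors with respect to that block has full column rank. This rank condition requires at least as many neighboring coordinates as shared factors. In the form used in their proof, it requires every shared factor to be a direct input of some neighbor. It therefore leaves out factors that are only causally related to other modalities, and it does not say when identification is impossible. We ask:

> *Exactly which collections of modality pairs identify the shared latent block?*

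Our answer is that each shared factor needs a route through the latent causal graph to an observed neighbor. Routes can be limited in only two places: at the first mechanism they cross, and at a neighbor with finitely many values. In between, any number of routes can pass through one noisy scalar.

The main difficulty is to prove this last statement when each mechanism has few parameters, as in additive-noise models. We build a discrete model that carries every route separately, reproduce it with signed mixtures of admissible mechanisms, and then remove first the signs and then the mixtures.

Our contributions are as follows:

- We replace the rank condition of [1] by a necessary and sufficient condition. It needs neither invertible neighbors nor a known shared dimension (Theorem 1).
- We prove an exact graphical criterion for generic identifiability, for every latent directed acyclic graph (DAG) and every modality graph (Theorem 2).
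- We characterize the factors retained when the block is not identifiable, and we select a nearly minimal set of pairs in polynomial time (Corollary 3 and Proposition 1).

## 2 Related Work

**Multimodal Representation Learning.** Factors that are direct inputs of several views are block-identified in [3–5], and under undercomplete mixing in [6]. Sun et al. [2] give a sufficient Jacobian rank condition for jointly observed, causally related modalities. The closest work to ours is [1], which distributes that condition over observed pairs. The component-wise results of [1, 2, 6] add sparsity assumptions to a block identification step. We study the block step.

**Causal Representation Learning.** Sufficient variation of conditional distributions is a standard source of identifiability, across domains [7] and interventions [8]. The sufficiency half of Theorem 1 adapts this idea, together with the viewpoint of nonlinear sufficient dimension reduction [9]. Its necessity half localizes the measure-preserving rotations of Hyvärinen and Pajunen [10].

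**Graphical Rank Criteria.** Trek separation gives generic covariance ranks in linear Gaussian models [11]. Under additional assumptions, the ranks of conditional-mean Jacobians [12] and of cross-Hessians [13] equal the size of a smallest d-separating set. Our rank concerns the whole conditional law, and small separators do not bound it.

Our walks and the factorization in Lemma 2 come from Shachter's Bayes-Ball algorithm [14]. Deducing genericity from one example, and interpolating kernels, are familiar from work on faithfulness [15, 16]. Product state spaces for hidden variables are used by Evans [17]. Our probabilistic notion of genericity follows prevalence [19].

## 3 Theory

### 3.1 Generative Model and Problem Setup

**Data Generating Process.** Fix a target modality $i$. Following [1], it is generated as
$$x^{(i)}=g_i(z_c,z_s),\qquad z_c\in\mathbb R^d,\quad z_s\in\mathbb R^{d_s},\qquad d,d_s\ge1,$$
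where $z_c$ is the shared block and $z_s$ is an independent modality-specific block. The other modalities take values in standard Borel spaces.

**Pairwise Observations and Modeling.** We observe the law of $(x^{(m)},x^{(n)})$ for each edge of a graph $\mathcal G=([M],\mathcal E)$. The target has a nonempty neighbor set $\mathcal N(i)$.

A *fit* is a homeomorphism $\hat g$ from $\mathbb R^{\hat d}\times\mathbb R^{\hat d_s}$ onto the image of $g_i$ such that $(\hat z_c,\hat z_s)=\hat g^{-1}(x^{(i)})$ satisfies
$$\hat z_s\perp(\hat z_c,x^{(j)})\qquad\text{for every }j\in\mathcal N(i).$$
The fit is *smooth* if $g_i^{-1}\circ\hat g$ is a diffeomorphism. Every estimated model in the sense of [1] that reproduces the observed pairs gives a smooth fit.

**Identifiability.** The block is *identifiable* if every fit has $\hat d\ge d$, and every fit with $\hat d=d$ satisfies $\hat z_c=h(z_c)$ for a homeomorphism $h$ of $\mathbb R^d$. For smooth fits, $h$ must be a diffeomorphism. A fit of smallest shared dimension then recovers both $d$ and the block.

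**Example (Causally Related Factors).** The running example of [1] has shared blocks $\{c_1\}$, $\{c_2,c_3\}$ and $\{c_3,c_4\}$. The proof in [1] differentiates a neighbor while holding its other latent coordinates fixed. The column of a factor that the neighbor does not read is then zero. Each of these three blocks contains a factor that no other modality reads, so the rank condition fails for all three.

Take, for instance, causal edges $c_1\to c_2\to c_4$ and pairs $\{1,2\},\{2,3\}$. Theorem 2 shows that all three blocks are then generically identifiable.

### 3.2 Block Identifiability

**Notation.** Give each neighbor $j$ a family $\mathcal T_j$ of bounded measurable functions, called *tests*. The *prediction* of a test is $f_\varphi(a)=\mathbb E[\varphi(x^{(j)})\mid z_c=a]$. The *blind space* at $a$ is
$$B(a)=\bigcap_{j\in\mathcal N(i)}\ \bigcap_{\varphi\in\mathcal T_j}\ker df_\varphi(a)\subseteq\mathbb R^d .$$

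> **Assumption 1 (Regularity Conditions)**
>
> **(A1) Invertible Target:** $g_i$ is a homeomorphism onto its image, $z_c$ and $z_s$ have smooth positive densities, and $z_s\perp(z_c,x^{(j)})$ for every neighbor $j$.
>
> **(A2) Smooth Predictions:** All predictions are smooth, and two probability laws with equal integrals on $\mathcal T_j$ are equal.

**Remark 1.** The neighbors need not be invertible, deterministic or continuous. The blind space contains the directions in which no neighbor's conditional law changes to first order.

> **Theorem 1 (Exact Condition for Block Identifiability)**
>
> Under Assumption 1, the block is identifiable if and only if $\{a:B(a)=\{0\}\}$ is dense in $\mathbb R^d$.
>
> If this set is not dense, there is a diffeomorphism $\Psi$ such that replacing $g_i$ by $g_i\circ\Psi$, and changing nothing else, preserves every observed pair law. The resulting fit has $\hat d=d$, and its shared code is not a function of $z_c$.

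Sufficiency uses only full support in place of densities, and it holds for any tests with smooth predictions. Under the rank condition of [1], each shared coordinate $z_w$ is a function of some neighbor. The tests $\tanh z_w$ then give $B(a)=\{0\}$ everywhere. This recovers Theorem 1 of [1].

**Proof Intuition.** Predictions are constant on the fibers of any fitted shared code. Where the blind space is trivial, they locally determine $z_c$, and connectedness of the fibers makes this global. If a blind direction exists throughout an open set, we rotate it into $z_s$ without changing the data.

### 3.3 Graphical Identifiability

**Notation.** Let all latent factors other than $z_s$ be real variables on a DAG $\mathcal H$ with finite node set $V$ and density $\prod_v p_v(z_v\mid z_{\mathrm{Pa}(v)})$. Write $z_c=z_C$, $U=V\setminus C$ and $\mathrm{Fa}(v)=\{v\}\cup\mathrm{Pa}(v)$. Neighbor $j$ reads a set $V_j\subseteq V$. A node may be read by several modalities or by none.

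> **Assumption 2 (Mechanism Conditions)**
>
> The map $g_i$ is a homeomorphism onto its image. The block $z_s$ has a smooth positive density and is independent of $z_V$ and the neighbors jointly.
>
> Each neighbor is either *lossless*, meaning a Borel injective function of $z_{V_j}$, or *categorical*, with $L_j$ labels and $P(x^{(j)}=\ell\mid z)\propto\exp\theta_{j,\ell}(z_{V_j})$.
>
> Each node is of one of two types. A *nonparametric* node has $p_v\propto\nu(z_v)\exp\theta_v(z_v,z_{\mathrm{Pa}(v)})$, with $\nu$ the standard normal density, and we put $k_v=\infty$. Otherwise $p_v=q_v(z_v;\theta_v(z_{\mathrm{Pa}(v)}))$, for a fixed family of positive densities $q_v(\cdot;t)$, $t\in\mathbb R^{k_v}$, satisfying:
>
> **(B1) Analyticity:** $t\mapsto q_v(\cdot;t)$ is real-analytic into every Sobolev space $W^{r,1}(\mathbb R)$.
>
> **(B2) No Redundant Parameter:** At some $t$, the $k_v$ functions $\partial_{t_\ell}q_v(\cdot;t)$ are linearly independent.
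>
> **(B3) Infinite Span:** On every open interval, the densities $q_v(\cdot;t)$ span an infinite-dimensional space.
>
> All functions $\theta$ are smooth with bounded derivatives of every positive order. They are also bounded, except possibly in a location parameter.

**Remark 2.** Additive Gaussian, logistic or Student noise gives such a family with $k_v=1$. The location-scale versions, parametrized by log-scale, have $k_v=2$. Here (B3) holds because translates of a density are linearly independent and these densities are analytic. Linear mechanisms are included. A noisy, non-injective continuous sensor is covered by making its coordinates nodes of $\mathcal H$.

For a lossless neighbor, the tests are the $C_b^\infty$ functions of $z_{V_j}$ and the bounded measurable functions of $z_{V_j\setminus C}$. For a categorical neighbor, they are the label indicators.

**Generic Mechanisms.** The mechanisms $\theta$ form a Fréchet space $\Theta$, whose seminorms are the suprema assumed finite above and $|\theta(0)|$. Fix a sequence $(\psi_n)$ that is dense among its compactly supported elements. A property is *generic* if both of the following hold:

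- It holds on a countable intersection of dense open subsets of $\Theta$.
- For every $\theta^0\in\Theta$, it holds almost surely at $\theta^0+\sum_n\epsilon_n\zeta_n\psi_n$. Here the $\zeta_n$ are independent and uniform on $[-1,1]$, and the $\epsilon_n>0$ are any numbers making $\sum_n\epsilon_n\psi_n$ absolutely convergent in every seminorm.

**Routes.** A walk in $\mathcal H$ may follow edges in either direction and may repeat nodes and edges. An interior position is a *collider* if both adjacent edges point into it. A walk is *open* if its colliders are exactly its interior positions in $C$.

A *route* from $w\in C$ to a neighbor $j$ is either *direct*, which is allowed when $w\in V_j$, or an open walk from $w$ to $V_j\setminus C$. The *gate* of such a walk is the node into which its first edge points. Thus the gate is $w$ or a child of $w$.

A set $S\subseteq C$ is *routable* if one route can be chosen from each $w\in S$ so that:

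1. each node $v$ with $\mathrm{Pa}(v)\subseteq C$ is the gate of at most $k_v$ routes;
2. each categorical neighbor $j$ receives at most $L_j-1$ routes.

> **Theorem 2 (Graphical Criterion with Pairwise Modalities)**
>
> Under Assumption 2, if $C$ is routable, the block is identifiable for generic $\theta$, whatever the generators of the target and the lossless neighbors. If $C$ is not routable, the block is identifiable for no $\theta$. More precisely:
>
> (i) If $S\subseteq C$ is not routable, then $B(a)\cap\mathbb R^S\ne\{0\}$ for all $\theta$ and $a$.
>
> (ii) For generic $\theta$, there is a dense open set of points $a$ at which $B(a)\cap\mathbb R^S=\{0\}$ for all routable $S$.
>
> Here $\mathbb R^S$ denotes the vectors supported on $S$.

**Proof Intuition.** A cut of capacity less than $|S|$ gives fewer than $|S|$ linear equations whose solutions are blind. Conversely, a real variable can be partitioned into enough cells to hold one bit for every visit by a route. We arrange for each route to transmit a separate signal through these bits. This yields one model of full rank, and analyticity extends the conclusion to generic models. Appendix A contains the proofs.

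**Corollary 1 (Pairs versus Tuples).** *Suppose the neighbors are lossless. For generic $\theta$, the pairs identify the block if and only if the aligned tuple $(x^{(i)},(x^{(j)})_{j\in\mathcal N(i)})$ does. In that case, at most $d$ of the pairs suffice.*

**Corollary 2 (Connectivity).** *(a) Suppose all $M\ge2$ modalities are lossless targets with disjoint shared blocks, and an unread node is a parent of every shared factor. Generically, every $\mathcal G$ without isolated vertices identifies all blocks. Thus $\lceil M/2\rceil$ pairs suffice, whatever the dimensions.*

*(b) Suppose $C$ consists of two roots read by no other modality, whose only child is an additive-noise node with no other parent. Then even the complete graph does not identify the block.*

**Corollary 3 (Retained Factors).** *For generic $\theta$, a factor $z_w$, $w\in C$, is a function of $\hat z_c$ in every smooth fit if and only if $w$ belongs to every routable set of maximum size.*

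## 4 Approach

Given a hypothesized latent graph, Theorem 2 can guide data collection. The graph is needed only to certify a collection of pairs. The fit itself does not use it.

**Stage I: Checking a Modality Graph.** For each neighbor, a breadth-first search over nodes and arrival directions finds the possible gates. One maximum flow in the network of Appendix A.3 then gives the largest size $\rho_i(\mathcal E)$ of a routable set for target $i$.

**Stage II: Selecting Pairs.** Start with no pairs. Repeatedly add the pair that most increases $\rho(\mathcal E)=\sum_i\rho_i(\mathcal E)$, until every block is routable.

**Proposition 1.** *Suppose all modalities are lossless targets satisfying Assumption 2, with shared dimensions at most $d_{\max}$, and the complete graph identifies all blocks generically. Then the selected pairs do too, and their number is at most $1+\ln(2d_{\max})$ times the minimum.*

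## 5 Conclusion

We characterized block identifiability from pairwise modalities, first for an individual distribution and then through the latent graph. In the models of Assumption 2, the generic obstructions are missing routes, first mechanisms with too few parameters, and neighbors with too few labels.

**Limitations.** As in [1], the target and its fit are invertible, and the results concern population laws. Near exceptional mechanisms the identifying signal can be weak, and we give no sample bounds or experiments. Theorem 2 assumes continuous latent variables.

## A Proof and Discussions

### A.1 Proof of Block Identifiability

**Sufficiency.** Given a fit, put $T=(T_c,T_s)=g_i^{-1}\circ\hat g$. The law of $(\hat z_c,\hat z_s)$ is a product measure. It has full support because $T$ is a homeomorphism. For every test, almost surely,
$$f_\varphi(z_c)=\mathbb E[\varphi(x^{(j)})\mid x^{(i)}]=\mathbb E[\varphi(x^{(j)})\mid\hat z_c].$$
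By Fubini's theorem and continuity,
$$f_\varphi(T_c(\hat c,\hat s))\ \text{ does not depend on }\hat s.\tag{A.1}$$

Suppose $a=T_c(\hat c,\hat s_0)$ has $B(a)=\{0\}$. Some $d$ predictions then form a chart near $a$. By (A.1), the closed set $\{\hat s:T_c(\hat c,\hat s)=a\}$ is also open. Hence $T_c(\hat c,\cdot)$ is constant. The points $\hat c$ covered by this argument are dense, so continuity gives $T_c(\hat c,\hat s)=\phi(\hat c)$ everywhere.

Each $T_s(\hat c,\cdot)$ is therefore a continuous injection of $\mathbb R^{\hat d_s}$ into $\mathbb R^{d_s}$. Invariance of domain gives $\hat d_s\le d_s$ and $\hat d+\hat d_s=d+d_s$. Thus $\hat d\ge d$.

If $\hat d=d$, the image of $T_s(\hat c,\cdot)$ is open. It is also closed, since $T$ is a homeomorphism, so it is all of $\mathbb R^{d_s}$. Bijectivity of $T$ now makes $\phi$ bijective. Its inverse is $h(c)=[T^{-1}(c,0)]_c$. Both $\phi$ and $h$ are continuous, and both are smooth for a smooth fit.

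**Necessity.** Suppose $B(a)\ne\{0\}$ on a nonempty open set $O$. Choose $a_0\in O$ maximizing $r=d-\dim B(a_0)<d$. Take $r$ predictions with independent differentials at $a_0$, and complete them to coordinates $u_1,\dots,u_d$ on a box in $O$ centered at $a_0$. By maximality, the differential of every prediction lies in the span of $du_1,\dots,du_r$ on this box. So no prediction depends on $u_d$ there.

Let $p$ be the density in these coordinates. Replace $u_d$ by $\int_0^{u_d}p(u_1,\dots,u_{d-1},t)\,dt$, which makes the density equal to one. Choose local coordinates $s$ for $z_s$ in the same way.

Let $\Psi$ rotate the $(u_d,s_1)$-plane by the angle $\alpha(|u|^2+|s|^2)$. Here $\alpha$ is smooth, equals $\pi/2$ near zero, and has support small enough that $\Psi$ extends by the identity outside the chart. Then $\Psi$ is a diffeomorphism. It preserves the law of $z=(z_c,z_s)$ and every prediction, viewed as a function of $z$. For each Borel set $E$,
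$$\mathbb E[1_E(\Psi z)\varphi(x^{(j)})]=\mathbb E[1_E(\Psi z)f_\varphi(\Psi z)]=\mathbb E[1_E(z)\varphi(x^{(j)})].$$

By (A2), $(\Psi z,x^{(j)})$ and $(z,x^{(j)})$ have the same law. Hence so does $(\Psi^{-1}z,x^{(j)})$. The generator $g_i\circ\Psi$ therefore preserves all pairs containing $i$, and it does not affect the others. It is a fit with code $\hat z=\Psi^{-1}z$. Near the center, $u_d(\hat z_c)=\pm s_1(z_s)$, so $\hat z_c$ is not a function of $z_c$. This proves Theorem 1. ∎

### A.2 Regularity of Predictions

From now on Assumption 2 is in force. When discussing a node $v$, write $y=z_{\mathrm{Pa}(v)\cap U}$.

A *kernel at $v$* is a measurable real function $K(z_v,y)$ if $v\in U$, or $K(y)$ if $v\in C$. Let $|K|(y)$ be its $L^1$ norm in $z_v$ or its absolute value, respectively. Put $\|K\|=\sup_y|K|(y)$. Integrating children before parents gives
$$\int\Big|\varphi\prod_vK_v\Big|\,dz_U\le\|\varphi\|_\infty\prod_v\|K_v\|.\tag{A.2}$$

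We also use the following *convergence principle*. If $K_v^n$ and $\varphi^n$ have bounded norms, and $|K_v^n-K_v|(y)\to0$ and $\varphi^n\to\varphi$ almost everywhere, then $\int\varphi^n\prod K_v^n\to\int\varphi\prod K_v$.

To see this, multiply the kernels of $U$ in topological order. If the partial products satisfy $P^n\to P$ in $L^1$, dominated convergence gives
$$\|P^nK^n-PK\|_1\le\|P^n-P\|_1\|K^n\|+\int|P|\;|K^n-K|(y)\longrightarrow0.$$
The remaining terms of the product are bounded and converge almost everywhere.

In integrals, we represent a label indicator by its conditional probability given $z_{V_j}$. Then
$$f_\varphi=Z_\varphi/Z_1,\qquad Z_\varphi(a)=\int\varphi\prod_vp_v\,dz_U\Big|_{z_C=a}.$$
We omit from this product the nodes with $\mathrm{Fa}(v)\subseteq C$. Their densities are smooth positive functions of $z_C$ and cancel in the ratio.

**Lemma 1.** *Assumption 1 holds. For fixed $a$ and a fixed test, $\theta\mapsto df_\varphi(a)$ is continuous along sequences that are bounded in $\Theta$ and converge pointwise with their first derivatives. It is real-analytic on every finite-dimensional affine subspace with compactly supported directions.*

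*Proof.* On the range of $\theta_v$, each derivative of $t\mapsto q_v(\cdot;t)$ is bounded in each $W^{r,1}$. This follows from compactness, and from translation invariance for a location parameter. The embedding $W^{r+1,1}\subset C_b^r$ and the chain rule now bound every $z_C$-derivative of $p_v$ in $\|\cdot\|$. The same bounds are immediate for nonparametric nodes and label probabilities.

By Taylor's theorem and (A.2), $Z_\varphi$ is smooth and can be differentiated by the product rule. Since $Z_1>0$, Assumption 1 follows. The continuity claim follows from the convergence principle.

Now consider $\theta^0+\sum_{n\le N}s_n\psi_n$ with compactly supported $\psi_n$. The parameter of $q_v$ changes only on a compact set of parent values. On that set, for $s$ near a given point, it stays in a compact subset of $\mathbb R^{k_v}$. By (B1), $p_v$ and its first $z_C$-derivatives extend holomorphically in $s$ to a polydisc independent of $y$, with bounded norms.

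The same holds for nonparametric nodes and label probabilities, whose normalizers stay away from zero when the exponent has small imaginary part. Cauchy's estimates and (A.2) give analyticity. ∎

### A.3 Proof of the Cut Bound

Fix a neighbor $j$. Let $R_j$ consist of $V_j\setminus C$ and all $u\in U$ having an open walk to $V_j\setminus C$ whose first edge points out of $u$. Put
$$W_j=R_j\cup\{v\in C:\mathrm{Pa}(v)\cap R_j\ne\emptyset\}.$$

**Lemma 2.** *There is a route from $w\in C$ to $j$ with gate $v$ if and only if $v\in W_j$ and $w\in\mathrm{Fa}(v)$. Moreover, the densities $p_v$ with $v\in W_j$ involve only $z_{R_j}$ and $z_C$, and*
$$p(z_{R_j}\mid z_C)\propto\prod_{v\in W_j}p_v.\tag{A.3}$$

*Proof.* Drop the index $j$ from $R$ and $W$. Suppose $v\in W$ and $w\in\mathrm{Fa}(v)\cap C$. If $v\in R$, prepend $w\to v$ to its walk. If $v\in C$ has a parent $r\in R$, prepend $w\to v\leftarrow r$ to the walk of $r$, or just $w\leftarrow r$ when $w=v$.

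Conversely, a gate in $U$ lies in $R$, since it is not a collider. A gate $v\in C$ is followed by an edge $v\leftarrow u$ with $u\in U$. The walk that starts $u\to v\leftarrow u$ and then follows the route shows that $u\in R$.

The same prepending shows that every parent in $U$ of a node of $W$ lies in $R$. Let $D$ be the set of nodes of $U\setminus R$ reachable from $R$ by a directed path inside $U$. No $u\in D$ has a child in $R$, by the preceding statement. Nor does it have a child $c\in C$. Otherwise $u\to c\leftarrow u\leftarrow\cdots\leftarrow r$, followed by the walk of $r\in R$, would put $u$ in $R$.

Thus $D$ is closed under taking children, and its densities integrate to one. The remaining densities outside $W$ do not involve $z_R$. This proves (A.3). ∎

**Proof of Theorem 2(i).** Form a network whose three layers are disjoint copies of $S$, $\bigcup_jW_j$ and $\mathcal N(i)$. Its arcs are:

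- $w\to v$ when $w\in\mathrm{Fa}(v)$;
- $v\to j$ when $v\in W_j$;
- $w\to j$ when $w\in V_j$.

Vertices of $S$ have capacity one. The other vertices have the capacities in the definition of routability, and infinite capacity otherwise. By Lemma 2, integral flows from the first layer to the last correspond to routings.

If $S$ is not routable, the max-flow min-cut theorem gives a vertex cut of capacity less than $|S|$. Impose the following equations on $\xi\in\mathbb R^S$:

- $\xi_w=0$ for each factor $w$ in the cut;
- $d\theta_v(a)\xi=0$ for each gate $v$ in the cut;
- $\partial_\xi P(x^{(j)}=\ell\mid z_C=a)=0$ for each neighbor $j$ in the cut and each $\ell<L_j$.

A gate in the cut has finite capacity, so it lies in $U$ and has all its parents in $C$. It therefore contributes $k_v$ equations. There are fewer than $|S|$ equations in total, so a solution $\xi\ne0$ exists.

The predictions of neighbors in the cut have zero derivative along $\xi$. Let $j$ be any other neighbor. Then $\xi$ vanishes on $V_j\cap C$. For each $v\in W_j$, either $v$ is in the cut or $\xi$ vanishes on $\mathrm{Fa}(v)\cap C$. In both cases $\partial_\xi p_v=0$ at $a$. Differentiating the normalized form of (A.3), as in Lemma 1, gives $df_\varphi(a)\xi=0$ for every test of $j$. Hence $\xi\in B(a)$. ∎

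### A.4 Construction of a Model with Full Rank

We use the following classical result.

**Purification theorem [18].** *Let $m\ge1$, let $\mathcal F\subset L^1(\mathbb R^m)$ be finite, and let $\lambda_1,\dots,\lambda_n\ge0$ be measurable functions with sum one. There is a Borel partition $Y_1,\dots,Y_n$ of $\mathbb R^m$ such that $\int_{Y_\ell}G=\int\lambda_\ell G$ for all $\ell$ and all $G\in\mathcal F$.*

We need only one model, so we restrict each nonparametric node to the family
$$q_v(z;t)\propto\nu(z)\exp\Big(\sum_{\ell=1}^d t_\ell\cos\ell z\Big).$$
This family satisfies (B1)–(B3), and no routing exceeds its capacity $d$.

Call $a$ *regular* if, for every $v\in C$, the points $(q_v(a_v;t),\partial_zq_v(a_v;t))$ affinely span $\mathbb R^2$ as $t$ varies. This is an open condition on each coordinate. It is also dense. If it failed on an interval, any two differences $q_v(\cdot;t)-q_v(\cdot;t')$ would have zero Wronskian there. On a subinterval all these differences would then be multiples of one function, contradicting (B3).

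**Lemma 3.** *If $S$ is routable and $a$ is regular, there are $\theta^*\in\Theta$ and tests $(\varphi_w)_{w\in S}$ such that, at $\theta^*$,*
$$\det\big[\partial_{w'}f_{\varphi_w}(a)\big]_{w,w'\in S}\ne0.$$

*Proof.* Fix a routing. Let $S_1\subseteq S$ be the factors whose routes are walks, and put $\tau=z_C-a$. The *jet* of a function is the tuple of its value and first $z_C$-derivatives at $a$.

**Step 1: A discrete model.** On the walk of $w\in S_1$, attach signs $b_{w,1},\dots,b_{w,m_w}\in\{\pm1\}$ to the successive positions in $U$. Attach $b_{w,0}=\tau_w$ to the start. The *state* $\omega_u\in\Omega_u$ of $u\in U$ lists the signs at all visits to $u$ by all walks. An unvisited node has one state.

Two successive marked positions are either joined by an edge or separated by exactly one collider in $C$. Assign the term $1+\frac12b_{w,\ell-1}b_{w,\ell}$ to the head of that edge or to that collider. Let $\Pi_v$ be the product of the terms assigned to $v$, divided by $|\Omega_v|$ if $v\in U$.

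The function $\Pi_v$ involves only states and coordinates of $\tau$ indexed by $\mathrm{Fa}(v)$. It involves $\tau_w$ only if $v$ is the gate of $w$. Nodes with $\mathrm{Fa}(v)\subseteq C$ receive no term.

For $v\in U$, each assigned term contains exactly one sign of $v$. Different terms contain different signs of $v$, because no visit to $v$ is a collider. Hence $\sum_{\omega_v}\Pi_v=1$. Finally, for small $\tau$,
$$\prod_v\Pi_v=\prod_{w\in S_1}\prod_{\ell=1}^{m_w}\tfrac12\big(1+\tfrac12b_{w,\ell-1}b_{w,\ell}\big)$$
is the law of independent Markov chains, and
$$\mathbb E[b_{w,m_w}]=2^{-m_w}\tau_w.\tag{A.4}$$

**Step 2: Reproducing the discrete jets.** For each $u\in U$, we will partition $\mathbb R$ into cells $A_{u,\omega}$, $\omega\in\Omega_u$, so that $z_u$ determines a state. The *summary* of a jet at $u\in U$ is the list of its integrals in $z_u$ over these cells. At $v\in C$, the summary is the jet itself. We construct at each node a tuple of kernels whose summary is the jet of $\Pi_v$.

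*Nodes $u\in U$ with $\mathrm{Pa}(u)\subseteq C$.* An edge from $C$ into $u$ can occur only at the start of an open walk. Thus
$$\Pi_u=|\Omega_u|^{-1}\prod_{\ell=1}^m\big(1+\tfrac12\tau_{w_\ell}b_{w_\ell,1}\big),\qquad m\le k_u.$$
Choose $t^0$ as in (B2), and write $q=q_u(\cdot;t^0)$ and $\dot q_\ell=\partial_{t_\ell}q_u(\cdot;t^0)$. Since $\int q=1$ and $\int\dot q_\ell=0$, the functions $q,\dot q_1,\dots,\dot q_m$ are linearly independent. By duality, there are bounded $\gamma_\ell$ with $\int\gamma_\ell q=0$ and $\int\gamma_\ell\dot q_{\ell'}=\delta_{\ell\ell'}$. For small $\eta>0$, the functions
$$\lambda_\omega=|\Omega_u|^{-1}\Big(1+\frac\eta2\sum_\ell b_{w_\ell,1}(\omega)\gamma_\ell\Big)$$
are nonnegative and sum to one. Purification gives cells with
$$\int_{A_{u,\omega}}q=\frac1{|\Omega_u|},\qquad\int_{A_{u,\omega}}\dot q_\ell=\frac{\eta\, b_{w_\ell,1}(\omega)}{2|\Omega_u|}.$$
The admissible mechanism $\theta_u=t^0+\eta^{-1}\sum_\ell e_\ell\tanh\tau_{w_\ell}$ therefore has the required summary.

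*Nodes $v$ with a parent in $U$.* Let $J[t,\Gamma]$ be the jet of $q_v(z_v;t+\Gamma\tau_{\mathrm{Pa}(v)\cap C})$, where $\Gamma$ is a matrix. A *relaxed jet* is a finite sum
$$\sum_{\ell=1}^n\lambda_\ell(y)\,J[t_\ell,\Gamma_\ell],\qquad\sum_\ell\lambda_\ell=1,\tag{A.5}$$
with bounded measurable coefficients of either sign.

Suppose first that $v\in U$, and let $N=|\Omega_v|$. By (B3), there is a vector $\mathbf q$ of $N$ linearly independent densities from the family. Its values at some $N$ points form a basis of $\mathbb R^N$. So do its integrals over small disjoint intervals around those points.

The nonzero vector $\int_{\mathbb R}\mathbf q$ has a nonzero coefficient on one of these basis vectors. Replace the corresponding interval by the complement of the others. This gives a partition whose integrals still form a basis. Consequently, the vectors
$$\Lambda(t)=\Big(\int_{A_{v,\omega}}q_v(\cdot;t)\Big)_{\omega\in\Omega_v}$$
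affinely span the hyperplane $\mathcal A$ of vectors with sum one.

If instead $v\in C$, put $\Lambda(t)=(q_v(a_v;t),\partial_zq_v(a_v;t))$. By regularity, its affine span is $\mathcal A=\mathbb R^2$.

In both cases, the ranges of the differentials $d\Lambda(t)$ span the direction space $\mathcal A_0$ of $\mathcal A$. Indeed, a linear functional that annihilates them is constant on the image of $\Lambda$. By subtracting pairs with $\Gamma=0$, we see that the pairs $(\Lambda(t),d\Lambda(t)\Gamma)$ affinely span $\mathcal A\times\mathcal A_0^{\mathrm{Pa}(v)\cap C}$.

For $v\in U$, affine combinations of the $J[t,\Gamma]$ thus realize every summary whose value sums to one and whose derivatives in $\mathrm{Pa}(v)\cap C$ sum to zero. For $v\in C$, they realize arbitrary values and arbitrary derivatives in $\mathrm{Fa}(v)\cap C$. In particular, they realize the jet of $\Pi_v$ for each configuration of parent states. Taking the $\lambda_\ell$ constant on products of parent cells gives the required relaxed jet.

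**Step 3: Removing signs and mixtures.** For $w\in S_1$, let $\varphi_w$ return the sign $b_{w,m_w}$ from the cell of the last node of the walk. By the product rule, $Z_\varphi(a)$ and $dZ_\varphi(a)$ are linear in the jet at each node. These formulas also make sense for relaxed jets. Define
$$\Delta=\det\big[Z_1\,\partial_{w'}Z_{\varphi_w}-Z_{\varphi_w}\,\partial_{w'}Z_1\big]_{w,w'\in S_1}.$$

On a product of cells, each kernel constructed in Step 2 depends at most on its own variable. The integrals therefore reduce to the finite sums of Step 1. Hence $Z_1=1$ and $dZ_1=0$, and (A.4) gives $\Delta=\prod_w2^{-m_w}\ne0$.

We now replace the relaxed jets, one node at a time, while keeping $\Delta\ne0$. Fix all jets except one of the form (A.5). By (A.2), each of the finitely many integrals entering $\Delta$ has the form $\sum_\ell\int\lambda_\ell(y)G_\ell(y)\,dy$ with $G_\ell\in L^1$.

Along $\lambda_\ell^\sigma=(1-\sigma)/n+\sigma\lambda_\ell$, the determinant is a polynomial in $\sigma$ that is nonzero at $\sigma=1$. It is therefore nonzero for some $\sigma>0$ small enough that all $\lambda_\ell^\sigma\ge0$.

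The variable $y$ has dimension at least one. Purification replaces the $\lambda_\ell^\sigma$ by indicators of a partition without changing any of these integrals. The jet is now $J[t(y),\Gamma(y)]$, for measurable $t$ and $\Gamma$ with finitely many values.

Approximate $t$ and $\Gamma$ almost everywhere by uniformly bounded $C_c^\infty$ functions $t^{(r)}$ and $\Gamma^{(r)}$. The mechanism
$$\theta_v=t^{(r)}(y)+\Gamma^{(r)}(y)\tanh\tau_{\mathrm{Pa}(v)\cap C}$$
is admissible and has jet $J[t^{(r)}(y),\Gamma^{(r)}(y)]$. By the convergence principle, $\Delta\ne0$ for large $r$. After all nodes have been treated, we have a model in $\Theta$ in which $[\partial_{w'}f_{\varphi_w}(a)]_{w,w'\in S_1}$ is invertible.

**Step 4: Direct routes and categorical neighbors.** For a direct route, take $\varphi_w=\tanh z_w$. Its row of the Jacobian is a nonzero multiple of $e_w$. The full $S\times S$ matrix is therefore block triangular and invertible. By the convergence principle, it remains invertible after the functions $\varphi_w$, $w\in S_1$, are replaced by suitable $C_c^\infty$ approximations.

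For a categorical neighbor $j$, assign a distinct label to each incoming route and give it probability $1/L_j+\eta\varphi_w$. At least one label is unused. Divide the remaining probability equally among the unused labels. For small $\eta>0$, all log-probabilities lie in $C_b^\infty$. Using these label indicators as tests only multiplies the corresponding rows by $\eta$. ∎

### A.5 Proof of Generic Identifiability and Its Consequences

**Proof of Theorem 2(ii).** Fix a routable $S$ and a regular $a$. Let $F(\theta)$ be the determinant in Lemma 3, with its tests held fixed. By Lemma 1, $\{F\ne0\}$ is open.

Take any $\theta^0$ and a compactly supported smooth cutoff $\chi$ equal to one near zero. The mechanisms $\theta^0+\chi(\cdot/n)(\theta^*-\theta^0)$ are bounded in $\Theta$, since $\theta^*-\theta^0$ grows at most linearly. They eventually equal $\theta^*$ on each compact set. By Lemma 1, $F$ is nonzero at one of them, and hence at $\theta^0+\psi_m$ for some $m$. Analyticity on the line through $\theta^0$ and $\theta^0+\psi_m$ shows that $\{F\ne0\}$ is dense.

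For the random perturbation, choose $N\ge m$ so large that
$$F\Big(\theta^0+\psi_m+\sum_{n>N}\epsilon_n\zeta_n\psi_n\Big)\ne0$$
for all $\zeta_n\in[-1,1]$. Conditional on this tail, $F$ is an analytic function of the first $N$ coefficients that is not identically zero on $\mathbb R^N$. Its zero set is Lebesgue null, so $F\ne0$ almost surely.

Intersect these events over all routable $S$ and a countable dense set of regular points $a$. For fixed $\theta$, the condition $B(a)\cap\mathbb R^S=\{0\}$ is open in $a$. This proves (ii). The identifiability statements follow from (i) and (ii) with $S=C$, Lemma 1 and Theorem 1. ∎

**Proof of Corollary 1.** The tuple of neighbors is one lossless neighbor reading $\bigcup_jV_j$. Lossless neighbors have no capacity limit, so the routable sets are unchanged. A routing of $C$ uses at most $d$ neighbors. ∎

**Proof of Corollary 2.** In (a), let $u$ be the common parent. Route each factor along $w\leftarrow u\to w'$, where $w'$ is a shared factor of a neighbor. The gate $w$ has a parent outside $C$, so no limit applies. In (b), the only possible gate has capacity one. ∎

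**Proof of Corollary 3.** On the dense open set in Theorem 2, the routable sets are exactly the linearly independent sets of coordinate vectors in $\mathbb R^C/B(a)$. Thus $w$ belongs to all the largest ones exactly when $\xi_w=0$ for every $\xi\in B(a)$.

Suppose this holds. For a smooth fit, differentiating (A.1) puts the columns of $\partial_{\hat s}T_c$ in $B(T_c)$. Hence $\partial_{\hat s}[T_c]_w=0$ on a dense set, and so everywhere.

Otherwise, carry out the rotation of Appendix A.1 inside that open set. Choose the coordinates so that $\partial/\partial u_d$ at $a_0$ is a blind vector with nonzero $w$-component. In the resulting smooth fit, $z=\Psi(\hat z)$, and $z_w$ varies with $\hat z_s$ near the center. ∎

**Proof of Proposition 1.** Build the network for target $i$ with all candidate neighbors, add a source, and split each vertex into an arc carrying its capacity. Then $\rho_i(\mathcal E)$ is the least capacity of a cut whose sink side contains the exits of the selected neighbors.

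Take minimum cuts for two sets of pairs, and form the union and intersection of their sink sides. Submodularity of cut capacity shows that $\rho_i$ is submodular. Thus $\rho$ is integer-valued, nondecreasing and submodular, with $\rho(\emptyset)=0$ and $\rho(\{e\})\le2d_{\max}$.

For such a function, Wolsey [20] proves that the greedy algorithm reaches the maximum with at most $1+\ln\max_e\rho(\{e\})$ times the minimum number of elements. By Theorem 2, reaching the maximum is equivalent to generic identifiability of all blocks. ∎

### A.6 Discussions

***Q1: Would the rank condition of [1] be exact if exogenous noises were held fixed instead of latent coordinates?***

*A1:* No. Let one scalar, read by the only neighbor, be a parent of all $d\ge2$ shared factors. Every Jacobian of that neighbor has rank at most one. Yet $C$ is routable, so the block is generically identifiable, even with additive Gaussian noise.

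***Q2: Can genericity be dropped from Theorem 2?***

*A2:* No. With linear Gaussian mechanisms in the preceding example, the neighbor's conditional law depends on one linear form in $z_c$. Theorem 1 shows that the block is then not identifiable. Theorem 2 shows that an arbitrarily small random perturbation of the mechanisms makes it identifiable almost surely.

***Q3: When the criterion fails, can distant pairs or knowledge of the causal model help?***

*A3:* No. The alternative model in Theorem 1 has the same latent graph, the same mechanisms and the same generators for all other modalities. It reproduces every observed pair in $\mathcal G$.
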